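# How Many Subgroups Can Two Moments Resolve? Longitudinal Clustering of Binary Data with a Fixed Number of Visits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clustering methods for longitudinal binary data that specify only two moments are usually justified by letting the number of visits $n$ diverge. We fix $n\ge2$ and let the number of subjects $N$ grow. The model is marginal logistic, with subgroup-specific intercepts, distinct subgroup-specific slopes, a nonzero shared effect, and one unknown correlation matrix. The covariates are bounded and continuous, with a support that permits ties between visits, and the parameters lie in known compact sets. Higher moments are unrestricted, and membership may depend on the covariates in any way.

Suppose that each of the $K$ subgroups holds a positive fraction of the subjects. If $K\le(n^2+n+2)/4$, we estimate $K$ consistently and give root-$N$, asymptotically normal estimators of all coefficients and correlations. The bound is exact: for every larger $K$, there is a design on which two models with different slopes have the same observable distribution. Under random sampling, the estimator remains valid up to $K=n(n+1)/2$ for an open dense set of membership mechanisms. If, in addition, membership and response-pattern probabilities are bounded away from zero, it is semiparametrically efficient in these cases, and no regular root-$N$ estimator exists for $K>n(n+1)/2$.

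*Key words and phrases:* Generalized estimating equations, identifiability, latent classes, short panels, subgroup identification.

## 1. Introduction

A retailer who plans a promotion wants to know how many customer segments there are, how each responds, and what kinds of customers belong to each. The data typically cover many customers, with a few correlated purchase decisions from each. A joint distribution for these decisions is hard to specify, so it is attractive to model only means and correlations, as in Liang and Zeger (1986).

Zhu, Tang and Qu (2021) brought this approach to subgroup analysis by adding a pairwise fusion penalty to a quasi-likelihood. They showed that a local minimizer recovers the subgroups when $N$ is fixed and $n\to\infty$. Their numerical work, however, has $N=100$ or $174$ and $n=10$ or $20$. Ito and Sugasawa (2023) let both dimensions diverge, as do Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016) for grouped panels. These theories rest on accurate classification of individuals. At fixed $n$, misclassification persists, and such estimators generally converge to pseudo-true values; see Bonhomme and Manresa (2015), and Nishi and Okui (2026) for inference in that regime.

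Mixture methods avoid hard classification. Rosen, Jiang and Tanner (2000), Tang and Qu (2016), and Sugasawa and Hui (2026) combine mixtures with estimating equations. Two moments do not determine posterior membership probabilities, so these methods use working versions of them. Reboussin, Liang and Reboussin (1999) use first- and second-order equations within a parametric latent transition model.

Existing identification theory uses other information. Teicher (1963), Grün and Leisch (2008), Allman, Matias and Rhodes (2009), and Kasahara and Shimotsu (2009) assume conditional independence or a Markov structure. Auder, Gassiat and Loum (2021) take membership to be independent of the covariates. Kitamura and Laage (2018) allow unrestricted mixing weights, but use additive errors that are independent of a covariate. This leaves a basic question. Latent subgroups and serial correlation both make a subject's responses resemble one another. With a fixed number of visits, can two moments tell them apart, and for how many subgroups?

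We answer this question for a logistic model with distinct subgroup slopes, a nonzero shared effect, a common unknown correlation matrix, and continuous covariates. The precise conditions are in Section 3. There are three regimes.

1. If $K\le(n^2+n+2)/4$, the number of subgroups is consistently estimable, and all parameters are estimable at the root-$N$ rate, however the subjects are divided into subgroups of nonvanishing proportions.
2. If $(n^2+n+2)/4<K\le n(n+1)/2$, the same holds under random sampling for an open dense set of membership mechanisms, but identification can fail outside that set.
3. If $K>n(n+1)/2$, the information is zero at every distribution whose membership and response-pattern probabilities are bounded away from zero.

Thus about $2\sqrt K$ visits are needed for $K$ subgroups, whereas a model for the means alone needs about $2K$. One estimator covers the first two regimes, and it attains the semiparametric efficiency bound under the positivity condition just mentioned. It also relates membership to subject characteristics, a question raised at the end of Zhu, Tang and Qu (2021). To our knowledge, neither the thresholds nor a consistent fixed-$n$ procedure was known for this model.

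Several of our tools have precedents. Removing latent effects by projection is the functional differencing of Bonhomme (2012), applied here to moments instead of a likelihood. Estimation from conditional moments follows Chamberlain (1987) and Ai and Chen (2003). Our use of discordant pairs at tied covariates adapts conditional logit arguments (Chamberlain (1980); Honoré and Kyriazidou (2000); Magnac (2004)). The counterexamples use the interlacing property of Chebyshev systems (Karlin and Studden (1966)). The main new step is Lemma 1, which shows that the moment vectors of the subgroups and their derivatives have the largest possible rank at every parameter value.

Section 2 sets out the model. Section 3 gives the method and the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. A Two-Moment Subgroup Model

Subject $i$ has binary responses $Y_i=(y_{i1},\ldots,y_{in})$, covariates $U_i=(X_{ij},Z_{ij})_{j\le n}$, and an unobserved label $G(i)\in\{1,\ldots,K\}$. Here $n\ge2$, $X_{ij}\in\mathbb R^p$, $Z_{ij}\in\mathbb R^q$, and $p,q\ge1$. Let $\mathcal F$ be a $\sigma$-field containing all covariates and labels. Given $\mathcal F$, the vectors $Y_1,\ldots,Y_N$ are independent, and for $G(i)=k$,

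$$
E(y_{ij}\mid\mathcal F)=h(b_k+X_{ij}^\top\gamma_k+Z_{ij}^\top\alpha),\qquad 
\operatorname{corr}(y_{ij},y_{il}\mid\mathcal F)=\rho_{jl},\tag{2.1}
$$

where $h$ is the inverse logit. This is the model of Zhu, Tang and Qu (2021), with a free intercept for each subgroup; $(\rho_{jl})$ is their true correlation matrix. The higher moments may differ between subjects. The labels may be fixed or random, and may depend on the covariates of all subjects.

Let $\theta$ collect the $(b_k,\gamma_k)$, $\alpha$, and $(\rho_{jl})_{j<l}$. We call $\theta$ *admissible* if the $\gamma_k$ are distinct, $\alpha\ne0$, and all $|\rho_{jl}|<1$. For each $L$, let $\Theta_L$ be a known compact set of admissible parameters with $L$ subgroups. The true value is $\theta^0$.

The model concerns the statistic

$$
T_i=\big(1,\ (y_{ij})_j,\ (y_{ij}y_{il})_{j<l}\big)^\top\in\mathbb R^M,\qquad M=1+n(n+1)/2 .
$$

At a covariate value $u=(X_j,Z_j)_{j\le n}$, put $\eta_j=b+X_j^\top\gamma+Z_j^\top\alpha$, $\mu_j=h(\eta_j)$, $\sigma_j=\{\mu_j(1-\mu_j)\}^{1/2}$, and

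$$
v=\big(1,\ (\mu_j)_j,\ (\mu_j\mu_l+\rho_{jl}\sigma_j\sigma_l)_{j<l}\big)^\top .
$$

Write $v_k(u;\theta)$ for this vector at $(b_k,\gamma_k)$, and $V(u;\theta)$ for the matrix with columns $v_k$. Then (2.1) says that $E(T_i\mid\mathcal F)=v_{G(i)}(U_i;\theta^0)$. The two thresholds above are $M/2$ and $M-1$.

## 3. Methodology and Theory

### 3.1. Estimating equations without labels

Define

$$
H(u;\theta)=\det(V^\top V)I_M-V\operatorname{adj}(V^\top V)V^\top,\qquad \psi_i(\theta)=H(U_i;\theta)T_i .
$$

The matrix $H$ is smooth and satisfies $HV=0$. When $V$ has full column rank, $H$ is a positive multiple of the projection onto the orthogonal complement of its columns. Hence $E\{\psi_i(\theta^0)\mid\mathcal F\}=0$ for every assignment of labels. The difficulty is to show that these restrictions determine the parameters, and to use them without a model for membership.

For the latter purpose we pool subjects with similar covariates. Divide a box containing the covariate support into at most $N^{1/3}$ nonrandom cells whose largest diameter tends to zero. For subject-level quantities $f_i$, let $\bar f_i$ be their average over the cell of subject $i$, and put $\|f\|_N^2=N^{-1}\sum_i|f_i|^2$. For $\theta\in\Theta_L$, define

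$$
Q_N(\theta)=\min_{w_1,\ldots,w_N}\big\|\overline{T-V(\theta)w}\big\|_N ,
$$

where each $w_i$ is a probability vector of length $L$. This criterion fits fractional memberships to cell averages. Its inner minimization is convex.

### 3.2. Implementation

Let $\hat\Gamma_i(\theta)$ be the cell average of $-\partial\psi/\partial\theta^\top$. For weight matrices $W_i$ that are constant within cells, consider the update

$$
\theta^+=\theta+\Big(\sum_i\hat\Gamma_i^\top W_i\hat\Gamma_i\Big)^{-1}\sum_i\hat\Gamma_i^\top W_i\psi_i(\theta).\tag{3.1}
$$

**Algorithm 1.** Set $\tau=1/\log N$.

- *Step 1.* Let $\hat K$ be the smallest $L$ with $\min_{\Theta_L}Q_N\le N^{-1/4}$, and let $\tilde\theta$ be a minimizer over $\Theta_{\hat K}$.
- *Step 2.* Starting from $\tilde\theta$, apply (3.1) $\lceil\log N\rceil$ times with $W_i=I$. Call the result $\check\theta$.
- *Step 3.* Let $\hat\Omega_i$ be the cell average of $\psi(\check\theta)\psi(\check\theta)^\top$. Apply (3.1) once more, with $\hat W_i=(\hat\Omega_i+\tau I)^{-1}$, to obtain $\hat\theta$.

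If a step is undefined, the output is arbitrary. The covariance estimator is $\hat\Sigma=\hat B^{-1}\hat C\hat B^{-1}$, where, with $\hat\Gamma_i=\hat\Gamma_i(\check\theta)$,

$$
\hat B=N^{-1}\sum_i\hat\Gamma_i^\top\hat W_i\hat\Gamma_i,\qquad 
\hat C=N^{-1}\sum_i\hat\Gamma_i^\top\hat W_i\hat\Omega_i\hat W_i\hat\Gamma_i .
$$

### 3.3. Theoretical properties

Throughout, $n$, $K$, and $\theta^0$ are fixed and $N\to\infty$. We use the following conditions.

**(C1)** The $U_i$ are i.i.d. from a law $F$ with bounded support and a Lebesgue density. For each $j<l$, the density is positive on an open set that meets the subspace $\{X_j=X_l\}$.

**(C2)** $\theta^0\in\Theta_K$, and for some $c>0$, the probability that every subgroup has at least $cN$ members tends to one.

Condition (C1) holds, for example, for bounded covariates that are i.i.d. across visits with a density positive on some open set. No exact ties need to occur in the sample.

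**Theorem 1.** *Suppose that (C1) and (C2) hold and $K\le(n^2+n+2)/4$. Then $\Pr(\hat K=K)\to1$. After relabeling, $\sqrt N(\hat\theta-\theta^0)=O_p(1)$ and $\hat\Sigma=O_p(1)$, and for every bounded Lipschitz function $f$,*

$$
E\big[f\{\sqrt N(\hat\theta-\theta^0)\}\mid\mathcal F\big]-\int f\,d\mathcal N(0,\hat\Sigma)\ \to\ 0\quad\text{in probability.}
$$

The labels and the joint response distributions may change arbitrarily with $N$, so the result is uniform over both.

Individual labels cannot in general be recovered at fixed $n$, but subgroup summaries can. Put $\hat V_i=V(U_i;\hat\theta)$ and $\hat w_i=(\hat V_i^\top\hat V_i+\tau I)^{-1}\hat V_i^\top T_i$.

**Corollary 1.** *Under the conditions of Theorem 1, let $a_i$ be uniformly bounded, $\mathcal F$-measurable subject characteristics. Then, for each $k$,*

$$
N^{-1}\sum_i a_i\big[\hat w_{ik}-1\{G(i)=k\}\big]=o_p(1).
$$

*If $a_i=0$ whenever $U_i$ lies outside a fixed compact set on which $V(u;\theta^0)$ has rank $K$, then setting $\tau=0$ in $\hat w_i$ gives the rate $O_p(N^{-1/2})$.*

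Taking $a_i=1$ estimates subgroup sizes, and taking $a_i$ to be a demographic variable gives subgroup profiles. Bonhomme, Jochmans and Robin (2017) use weights of a similar kind under conditional independence.

The remaining results concern random sampling. A *mechanism* is a measurable function $\pi(u)$, taking values in the probability vectors of length $K$, with $\int\pi_k\,dF>0$ for all $k$. We give the set of mechanisms the $L^1(F)$ distance.

**(C3)** The $(U_i,G(i),Y_i)$ are i.i.d. from a fixed law, with $\Pr(G=k\mid U=u)=\pi_k(u)$ for a mechanism $\pi$.

**(C4)** The probabilities $\pi_k(u)$ and $\Pr(Y=y\mid U=u,G=k)$ are bounded away from zero.

**Theorem 2.** *Let $K>(n^2+n+2)/4$.*

*(i) There are a design satisfying (C1) and two admissible $K$-subgroup models satisfying (C3) and (C4) that have different sets of slopes and the same distribution of $(U,Y)$.*

*(ii) If $K\ge(n^2+n+2)/4+1$, two such models satisfying (C3), though not necessarily (C4), exist for every design satisfying (C1).*

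*In both parts, the intercepts and correlations can be taken to be zero, and $\alpha$ can be any given nonzero vector.*

The bound in Theorem 1 is therefore exact, and no use of higher sample moments can improve it.

**Remark 1.** The proof of part (ii) also applies with $n+1$ in place of $M$. It shows that a model specifying only the means is unidentified on every such design once $K\ge(n+3)/2$. Correlations thus change the order of the number of subgroups that can be resolved.

To state the last theorem, evaluate all matrices at $\theta^0$, and let $D_k=\partial v_k/\partial\theta^\top$ and $D_\pi=\sum_k\pi_kD_k$. Let $P(u)$ be the projection onto the orthogonal complement of the columns of $V$, and put $\Lambda(u)=E(TT^\top\mid U=u)$. With $+$ denoting the Moore–Penrose inverse, define

$$
S=D_\pi^\top(P\Lambda P)^+T,\qquad \mathcal I=E(SS^\top).
$$

**Theorem 3.** *Suppose that (C1)–(C3) hold.*

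*(i) If $K\le n(n+1)/2$, there is an open dense set $\mathcal P$ of mechanisms such that the conclusions of Theorem 1 and Corollary 1 hold whenever $\pi\in\mathcal P$. The set may depend on $F$ and $\theta^0$, and contains every mechanism if $K\le(n^2+n+2)/4$.*

*(ii) If also $\pi\in\mathcal P$ and (C4) holds, then $\sqrt N(\hat\theta-\theta^0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$, and $\hat\theta$ is semiparametrically efficient in model (2.1).*

*(iii) If $K>n(n+1)/2$ and (C4) holds, no coordinate of $\theta$ has a regular root-$N$ estimator.*

Table 1. Largest number of subgroups in the first two regimes.

| Visits $n$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Every membership mechanism | 2 | 3 | 5 | 8 | 28 | 105 |
| An open dense set of mechanisms | 3 | 6 | 10 | 15 | 55 | 210 |

## 4. Discussion

Under (2.1), (C1), and (C2), the number of subgroups, their effects, and their composition can be learned from short binary records without a joint likelihood or a membership model. The number of subgroups that can be resolved grows quadratically with the number of visits.

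The common correlation matrix is a real restriction here, since the method draws identifying information from it. The lower bounds use the freedom of membership to depend on covariates, and do not apply if that dependence is known to be absent. Binary covariates, such as the display indicator in the application of Zhu, Tang and Qu (2021), are not covered. Neither are subgroups that differ only in their intercepts.

The results are asymptotic, and we report no numerical study. Variances can be very large when slopes are close or $K$ is near a threshold, and Step 1 requires a nonconvex search over $\theta$. Subgroup-specific correlations and merging slopes remain open.

## Supplementary Material

The positive constants $c$ and $C$ may change from line to line. We repeatedly use the fact that a real analytic function that is not identically zero vanishes only on a null set.

### S1. Linear independence of the moment vectors

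**Lemma 1.** *Fix $\alpha\ne0$, real numbers $\rho_{jl}$, and distinct $\gamma_1,\ldots,\gamma_m$. To each $k$ attach the column $v(u;b_k,\gamma_k)$ and at most one more. The second column is either $v(u;b_k',\gamma_k)$ with $b_k'\ne b_k$, or the derivative of $v$ at $(b_k,\gamma_k)$ in a nonzero direction $(\dot b_k,\dot\gamma_k)$. If there are at most $M$ columns in all, they are linearly independent for almost every $u$.*

The proof makes each visit a steep threshold in the slope, so that visit $j$ accounts for a block of $j$ columns. When two columns with the same slope fall on opposite sides of a block boundary, one row is passed to the lower block. This device is reminiscent of the differential Horace method of Alexander and Hirschowitz (1995).

**Proof.** *Step 1: reduction.* Add columns with new slopes until there are $M$. By analyticity, it suffices to find one $u\in\mathbb R^{n(p+q)}$ at which the determinant is nonzero.

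Choose $e\in\mathbb R^p$ such that the numbers $g_k=e^\top\gamma_k$ are distinct and $\dot g_k=e^\top\dot\gamma_k\neq0$ whenever $\dot\gamma_k\ne0$. Order them so that $g_1<\cdots<g_m$. Replacing $y_j$ by $1-y_j$ for odd $j$ is an invertible row operation that changes the signs of these $\eta_j$ and of some $\rho_{jl}$. Taking each $X_j$ parallel to $e$ and using $\alpha\ne0$, we may therefore suppose that

$$
\eta_j=(-1)^jb+\xi_j(g-g_{k_j})-\zeta_j ,
$$

where $\xi_j,\zeta_j$ are free and the indices $k_j$ are chosen below. Each row is a function of $(b,g)$, and each column is an evaluation or a directional derivative. Call the columns attached to $k$ *site* $k$. We use the following fact.

> **(F)** For either sign and all but finitely many $\xi$, the rows $h(\pm b+\xi g+\zeta)$, $\zeta\in\mathbb R$, span all row vectors on any given set of sites.

Indeed, apart from finitely many $\xi$, the numbers $a=\pm b+\xi g$ at the evaluation points are distinct, and each $\pm\dot b+\xi\dot g$ is nonzero. A linear relation among the columns is then a relation among functions $h(a+\zeta)$ and $h'(a+\zeta)$ of $\zeta$. These have simple and double poles, respectively, at $-a+\mathrm i\pi$, so the relation is trivial.

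*Step 2: blocks and scales.* List the columns site by site, and put $M_j=1+j(j+1)/2$. For $2\le j\le n$, let $k_j$ be the site containing column $M_{j-1}$. Set $d_j=1$ if that site also contains column $M_{j-1}+1$, and $d_j=0$ otherwise. Set $k_1=1$, $k_{n+1}=m$, and $d_1=d_{n+1}=0$.

The block $\mathcal K_j=\{k:k_j<k\le k_{j+1}\}$ has $j-d_j+d_{j+1}$ columns. The only exception occurs when site 1 has two columns; then $\mathcal K_1$ is empty and $d_2=0$. Note that $d_j=1$ implies $k_{j-1}<k_j$.

Let $r_j=j-1-d_j$. For $s\to\infty$, take

$$
\xi_j=s^{4^j}\quad(0\le j\le n),\qquad \zeta_j=\xi_{r_j}^{\,2+d_j}\quad(1\le j\le n).
$$

These are distinct powers of $s$, the $\zeta_j$ increase with $j$, and $\xi_{r_j}\ll\zeta_j\ll\xi_{r_j+1}\le\xi_j$. Directional derivatives introduce only polynomial factors in $s$, which are absorbed in the exponential bounds below.

On sites $k\le k_j$ we have $\eta_j\le C-\zeta_j$, and on sites $k>k_j$ we have $\eta_j\ge c\xi_j$. Hence, for $l<j$, up to errors $O(e^{-c\zeta_j})$,

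$$
(\mu_j,\ \mu_j\mu_l+\rho_{lj}\sigma_j\sigma_l)=
\begin{cases}(0,0)&\text{on sites }k\le k_j,\\ (1,\mu_l)&\text{on sites }k>k_j.\end{cases}\tag{S.1}
$$

*Step 3: the transferred row.* Suppose that $d_j=1$, so that $\zeta_j\ll\xi_{j-1}$. Write $\rho=\rho_{j-1,j}$ and $\Delta=\eta_j-\eta_{j-1}$. The row space contains

$$
\phi=\mu_j(1-\mu_{j-1})-\rho\sigma_j\sigma_{j-1}=(e^\Delta-\rho e^{\Delta/2})(1-\mu_j)\mu_{j-1}.
$$

Put $\nu=\exp\{\zeta_{j-1}-\zeta_j-\xi_{j-1}(g_{k_j}-g_{k_{j-1}})\}$. Then $e^{-C\xi_{j-1}}\le\nu\le e^{-c\xi_{j-1}}$, and

$$
\Delta=\log\nu+2(-1)^jb+(\xi_j-\xi_{j-1})(g-g_{k_j}).
$$

If $\rho=0$, set $\kappa=1$ and divide $\phi$ by $\nu$. Otherwise, set $\kappa=1/2$ and divide it by $-\rho\nu^{1/2}$. The normalized row behaves as follows.

- On sites $k<k_j$, it is $O(e^{-c\xi_j})$, because $e^\Delta\le C\nu e^{-c\xi_j}$.
- On sites $k>k_j$, it is $O(e^{-c\xi_{j-1}})$, because $1-\mu_{j-1}\le C\nu e^{\zeta_j-c\xi_{j-1}}$ and $\sigma_j\le e^{-c\xi_j}$.
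- On site $k_j$, both $1-\mu_j$ and $\mu_{j-1}$ equal $1+O(e^{-c\zeta_j})$, and $\nu^{1/2}$ is negligible.

The normalized row therefore equals $\omega_j+O(e^{-c\zeta_j})$, where $\omega_j$ vanishes off site $k_j$. With $\chi=2\kappa(-1)^j\ne0$, its two entries on that site are

$$
(e^{\chi b},e^{\chi b'})\qquad\text{or}\qquad e^{\chi b}\big(1,\ \chi\dot b+\kappa(\xi_j-\xi_{j-1})\dot g\big),\tag{S.2}
$$

according to the type of the second column.

*Step 4: the diagonal blocks.* For nonempty $\mathcal K_j$, let $A_j$ be the square matrix on $\mathcal K_j$ with rows $1,\mu_1,\ldots,\mu_{r_j}$, together with $\omega_{j+1}$ if $d_{j+1}=1$. We claim that, for large $s$,

$$
\|A_j^{-1}\|\le \exp(C\xi_{r_j}).\tag{S.3}
$$

First regard the $\xi_l$ and $\zeta_l$ as free variables. On a site with two columns, the row $1$ is $(1,1)$ or $(1,0)$. By (S.2), it is independent of $\omega_{j+1}$ for suitable $\xi_{j+1}-\xi_j$. By (F), the rows $\mu_l$ can then be chosen one at a time to complete a basis. Thus $\det A_j$ is not identically zero.

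Multiply $\det A_j$ by the product of $(1+e^{\eta_l})^2$ over $l\le r_j$ and the evaluation points in $\mathcal K_j$. The result is a nonzero finite sum $\sum_aP_a(\xi)e^{\ell_a}$. Here the $\ell_a$ are distinct linear forms in $(\xi_l,\zeta_l)_{l\le r_j}$, and each nonzero polynomial $P_a$ has degree at most one in each $\xi_l$.

Now substitute the powers of $s$. Each $P_a$ remains nonzero, because the numbers $4^l$ have distinct subset sums. The difference of any two $\ell_a$ is a nonconstant polynomial in $s$, so one term dominates. All the $\ell_a$, and the logarithm of the multiplier, are $O(\xi_{r_j})$. Hence $|\det A_j|\ge\exp(-C\xi_{r_j})$. The entries of $A_j$ are polynomially bounded, and (S.3) follows.

If site 1 has two columns, the same argument bounds the inverse of the matrix with rows $1,\mu_1$ on that site by $\exp(C\xi_1)$.

*Step 5: elimination.* Suppose that the full matrix has a unit null vector $\lambda$ for arbitrarily large $s$. We show, for $j=n,n-1,\ldots,1$, that its restriction $\lambda_j$ to $\mathcal K_j$ is $O(e^{-c\zeta_j})$.

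Assume this for the higher blocks. Apply to $\lambda$ the row $\mu_j$, the rows (S.1) with $l\le r_j$, and the transferred row of visit $j+1$ if there is one. This gives $A_j\lambda_j=O(e^{-c\zeta_j})$. The assertion follows from (S.3), because $\zeta_j\gg\xi_{r_j}$.

Only site 1 remains. If it has one column, the row $1$ shows that its coefficient tends to zero. If it has two, all other coefficients are $O(e^{-c\zeta_2})$ with $\zeta_2=\xi_1^2$, and the rows $1,\mu_1$ give the same conclusion. Thus $\lambda\to0$, a contradiction. ∎

**Lemma 2.** *If $\theta$ is admissible and $K\le M-1$, then $V(u;\theta)$ has rank $K$ for almost every $u$ in the subspace $\{X_j=X_l\}$.*

**Proof.** Take $(j,l)=(1,2)$ and add columns so that $K=M-1$. As above, reduce to $\eta_j=b+\xi_jg-\zeta_j$, now with $\xi_1=\xi_2$, and seek one point of full rank. For $n=2$, the rows $1,\mu_1,\mu_2$ suffice by (F).

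For $n\ge3$, take $\eta_n=b+\xi_n(g-g_*)$, where $g_*$ separates the $n$ largest slopes from the rest, and let $\xi_n\to\infty$. The $n$ rows involving visit $n$ converge to $1,\mu_1,\ldots,\mu_{n-1}$ on the top $n$ columns, and to zero elsewhere. By (F), this block is nonsingular for almost all tied values of the earlier covariates. By induction, the earlier rows have full rank on the other $M_{n-1}-1$ columns for almost all such values. The limit therefore has full column rank. ∎

### S2. Identification

Write $V^0=V(\cdot\,;\theta^0)$ and $H^0=H(\cdot\,;\theta^0)$, and let $\operatorname{conv}V$ be the convex hull of the columns of $V$. Call a mechanism $\pi$ *resolving* if it has two properties.

**(I1)** If $L\le K$, $\theta\in\Theta_L$, and $V^0\pi\in\operatorname{conv}V(\theta)$ $F$-almost everywhere, then $L=K$ and $\theta$ is a relabeling of $\theta^0$.

**(I2)** If $H^0D_\pi\delta=0$ $F$-almost everywhere, then $\delta=0$.

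**Proposition 1.** *Assume (C1). If $2K\le M$, every mechanism is resolving. If $K\le M-1$, the resolving mechanisms form an open dense set.*

**Proof.** *Step 1: the shared parameters.* Let $K\le M-1$ and fix $j<l$. The probabilities $m_{10}$ and $m_{01}$ of the two discordant outcomes are linear functions of $v$, and

$$
m_{10}=\sigma_j\sigma_l\{e^{(\eta_j-\eta_l)/2}-\rho_{jl}\},\qquad 
m_{01}=\sigma_j\sigma_l\{e^{(\eta_l-\eta_j)/2}-\rho_{jl}\}.
$$

If $X_j=X_l$, put $z=Z_j-Z_l$ and $t=\alpha^\top z/2$. For every subgroup, $m_{10}+m_{01}>0$ and

$$
m_{10}-m_{01}=f(t,\rho_{jl})(m_{10}+m_{01}),\qquad f(t,\rho)=\frac{\sinh t}{\cosh t-\rho}.\tag{S.4}
$$

Both statements are preserved by convex combinations of subgroups.

Under the hypothesis of (I1), the set of $u$ at which $\operatorname{conv}V^0$ meets $\operatorname{conv}V(\theta)$ is closed and has full measure. It therefore contains the open set in (C1). By (S.4), the two parameters give the same value of $f$ for an open set of $z$, and hence for all $z$.

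For $|\rho|<1$, the meromorphic function $f(\cdot,\rho)$ has zero set $\mathrm i\pi\mathbb Z$, and it has the sign of $t$ for real $t$. Comparing zeros and signs along each line through the origin gives $\alpha=\alpha^0$. It follows that $\rho_{jl}=\rho_{jl}^0$.

Under the hypothesis of (I2), the same closedness argument gives, at every point of the open set in (C1), a probability vector $w$ with $H^0D_w\delta=0$. At almost every tied point of that set, Lemma 2 then places $D_w\delta$ in the column space of $V^0$.

Write (S.4) as $a(\theta)^\top v_k(\theta)=0$. Differentiation gives $a^\top D_k\delta=\dot f\,(m_{10}+m_{01})_k$, where $\dot f$ is the derivative of $f$ in direction $\delta$. Since $a^\top D_w\delta=0$, positivity forces $\dot f=0$. By analyticity,

$$
(1-\rho_{jl}^0\cosh t)\,\delta_\alpha^\top z/2+\delta_{\rho_{jl}}\sinh t=0\quad\text{for all }z .
$$

The functions $t(1-\rho\cosh t)$ and $\sinh t$ are linearly independent. Restricting to lines on which $\alpha^{0\top}z$ is not identically zero gives $\delta_\alpha=0$ and $\delta_{\rho_{jl}}=0$.

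Thus only the intercepts and slopes remain to be considered in (I1) and (I2).

*Step 2: $2K\le M$.* In (I1), the distinct columns of $V^0$ and $V(\theta)$ number at most $M$, with at most two for any slope. They are independent almost everywhere by Lemma 1. If some $(b_k^0,\gamma_k^0)$ were absent from $\theta$, then $\pi_k=0$ almost everywhere, which is impossible. This proves (I1).

In (I2), apply Lemma 1 to the $v_k$ and to those $D_k\delta$ for which $\delta$ moves subgroup $k$. Since $\sum_k\pi_kD_k\delta$ lies in the span of the $v_k$ almost everywhere, each such $\pi_k$ vanishes almost everywhere. Hence $\delta=0$.

*Step 3: density.* Let $K\le M-1$. Alter a given mechanism on $K$ disjoint sets of small positive measure, so that $\pi_k=1$ on the $k$th set. On that set, the hypothesis of (I1) puts $v_k^0$ in the column space of $V(\theta)$. The hypothesis of (I2) puts $D_k\delta$ in the column space of $V^0$ almost everywhere. Each relation involves at most $K+1\le M$ columns, so Lemma 1 gives both properties.

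*Step 4: openness.* If $\pi$ is resolving, then $\int|H^0D_{\pi'}\delta|\,dF\ge c|\delta|$ for all $\pi'$ near $\pi$. Differentiating $HV=0$ gives

$$
H(\theta)V^0\pi'=-H^0D_{\pi'}(\theta-\theta^0)+O(|\theta-\theta^0|^2),
$$

uniformly in $u$ on the support of $F$ and in $\pi'$. So (I1) holds for $\pi'$ within fixed neighborhoods of the relabelings of $\theta^0$.

On the rest of $\bigcup_{L\le K}\Theta_L$, the function $\int\operatorname{dist}\{V^0\pi,\operatorname{conv}V(\theta)\}\,dF$ is continuous and positive, and hence bounded away from zero. It is Lipschitz in $\pi$, so it stays positive for $\pi'$ near $\pi$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

Put $\varepsilon=N^{-1/3}$. For bounded $f_i$ that are independent given $\mathcal F$, summing variances within cells gives

$$
\big\|\bar f-\overline{E(f\mid\mathcal F)}\big\|_N=O_p(\varepsilon).\tag{S.5}
$$

Let $Q_N^0$ be $Q_N$ with $T_i$ replaced by $v_{G(i)}(U_i;\theta^0)$, and let $\Gamma_i$ be the cell average of $H^0D_G$.

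*Step 1: separation.* We claim that the following quantities are bounded away from zero in probability:

- (a) the infimum of $Q_N^0$ over $\bigcup_{L\le K}\Theta_L$, outside any fixed neighborhoods of the relabelings of $\theta^0$;
- (b) the smallest eigenvalue of $N^{-1}\sum_i\Gamma_i^\top\Gamma_i$.

Fix a covariate sequence whose empirical laws converge to $F$, as happens almost surely. Take any sequence of labelings with all subgroup sizes at least $cN$. Along a subsequence, the empirical covariate measure of subgroup $k$, normalized by $N$, converges weakly to $\pi_kF$, where $\pi$ is a mechanism. By Proposition 1, $\pi$ is resolving.

If the $f_i$ are bounded and $\|\bar f\|_N\to0$, then $N^{-1}\sum_i\varphi(U_i)f_i\to0$ for every continuous $\varphi$, because the cells shrink.

Suppose that (a) tends to zero. Pass to a further subsequence on which the parameters converge to some $\theta$, and the measures weighted by the fractional memberships converge to $\pi_l'F$. The preceding observation gives $V^0\pi=V(\theta)\pi'$ almost everywhere, contradicting (I1). If (b) tends to zero, it gives $H^0D_\pi\delta=0$ for a unit vector $\delta$, contradicting (I2). The labelings were arbitrary, so the claim follows.

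By (S.5), $\sup|Q_N-Q_N^0|=O_p(\varepsilon)$. Also $Q_N^0(\theta^0)=0$ and $\varepsilon\ll N^{-1/4}$. Hence $\Pr(\hat K=K)\to1$, and $\tilde\theta\to\theta^0$ in probability after relabeling.

*Step 2: iteration.* Near $\theta^0$, the first two derivatives of $\psi_i$ are uniformly bounded. Differentiating $HV=0$ and using (S.5) gives

$$
\|\bar\psi(\theta^0)\|_N=O_p(\varepsilon),\qquad 
\|\hat\Gamma(\theta)-\Gamma\|_N\le O_p(\varepsilon)+C|\theta-\theta^0|.
$$

Let $B_\theta=N^{-1}\sum_i\hat\Gamma_i^\top W_i\hat\Gamma_i$. Taylor expansion in (3.1) yields

$$
\theta^+-\theta^0=B_\theta^{-1}\Big\{N^{-1}\sum_i\hat\Gamma_i^\top W_i\bar\psi_i(\theta^0)+O\big(\max_i\|W_i\|\,|\theta-\theta^0|^2\big)\Big\}.\tag{S.6}
$$

Take $W_i=I$. By (b), with probability arbitrarily close to one, all $\theta$ in a sufficiently small fixed ball about $\theta^0$ satisfy

$$
|\theta^+-\theta^0|\le C\|\bar\psi(\theta^0)\|_N+|\theta-\theta^0|/3 .
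$$

The iterates stay in this ball, and $\check\theta-\theta^0=O_p(\varepsilon)$.

*Step 3: the final update.* Let $\Omega_i$ be the cell average of $E\{\psi(\theta^0)\psi(\theta^0)^\top\mid\mathcal F\}$. Put $W_i=(\Omega_i+\tau I)^{-1}$ and $B=N^{-1}\sum_i\Gamma_i^\top W_i\Gamma_i$. Both $W_i$ and $\hat W_i$ lie between $cI$ and $\tau^{-1}I$. Thus $B^{-1}$ and $\hat B^{-1}$ are $O_p(1)$, while $\|\hat W-W\|_N$ and $\hat B-B$ are $O_p(\tau^{-2}\varepsilon)$. By (S.6) and the Cauchy–Schwarz inequality,

$$
\hat\theta-\theta^0=B^{-1}N^{-1}\sum_i\Gamma_i^\top W_i\psi_i(\theta^0)+O_p(\tau^{-3}\varepsilon^2).\tag{S.7}
$$

The remainder is $o_p(N^{-1/2})$. Given $\mathcal F$, the summands are independent, centered, and bounded by $C/\tau$. Their average covariance is

$$
C_N=N^{-1}\sum_i\Gamma_i^\top W_i\Omega_iW_i\Gamma_i\preceq B ,
$$

so $B^{-1}C_NB^{-1}\preceq B^{-1}=O_p(1)$. Lindeberg's theorem gives the conditional normal approximation with this covariance. The same error bounds give $\hat\Sigma-B^{-1}C_NB^{-1}=o_p(1)$. This proves Theorem 1. ∎

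For Corollary 1, replacing $\hat\theta$ by $\theta^0$ changes the average by $O_p(\tau^{-2}N^{-1/2})$. The resulting weight vector has conditional mean $e_{G(i)}-\tau(V^\top V+\tau I)^{-1}e_{G(i)}$, where $e_k$ is the $k$th unit vector. Since $V$ has rank $K$ almost everywhere, the average bias vanishes by dominated convergence. The conditional variance of the average is $O(\tau^{-2}/N)$. On a compact set of full rank, taking $\tau=0$ removes the bias, and both other errors are $O_p(N^{-1/2})$. ∎

### S4. Proof of Theorem 2

Take zero intercepts and correlations, and slopes $\gamma=te$ for a fixed unit vector $e$. Write $v(u;t)$ for the moment vector.

*Step 1: interlacing.* Suppose that $\varphi(u;t)\in\mathbb R^M$ is analytic and, for almost every $u$ near $u_0$, is an invertible linear transform of $v(u;t)$ that does not depend on $t$. Suppose also that the coordinates of $\varphi(u_0;\cdot)$ are linearly independent. Their Wronskian is then nonzero off a discrete set; choose $t_*$ outside that set.

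The determinant of $\varphi$ at $M$ points, divided by their Vandermonde product, is continuous. It is a positive multiple of the Wronskian when the points coincide. Choose $t_0<\cdots<t_M$ close to $t_*$. For $u$ in a small ball about $u_0$, the minors $m_a(u)$ obtained by omitting $t_a$ have a common sign and are bounded away from zero. Cramer's rule gives, almost everywhere on the ball,

$$
\sum_{a\text{ even}}|m_a(u)|\,v(u;t_a)=\sum_{a\text{ odd}}|m_a(u)|\,v(u;t_a).\tag{S.8}
$$

The first coordinate shows that the total weights on the two sides agree. We normalize them to one.

*Step 2: the designs.* For (ii), take $\varphi=v$. Lemma 1 provides a suitable $u_0$ in the support of $F$.

For (i), we need one ball for each pair $j<l$, centered at a tied point. Put $\xi_a=e^\top X_a$ and $\Delta=\alpha^\top(Z_j-Z_l)$. Form $\varphi$ by replacing the coordinate $\mu_j\mu_l$ of $v$ with

$$
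\frac{\mu_j(1-\mu_l)-e^\Delta\mu_l(1-\mu_j)}{\xi_j-\xi_l}
=e^\Delta\mu_l(1-\mu_j)\frac{e^{t(\xi_j-\xi_l)}-1}{\xi_j-\xi_l}.
$$

This is analytic, and the transform is invertible when $\Delta\ne0$ and $\xi_j\ne\xi_l$. Choose a center with $X_j=X_l$, $\Delta\ne0$, and $(\xi_a)_{a\ne l}$ positive and rationally independent.

At this center, $\mu_j-e^\Delta\mu_l=(1-e^\Delta)\mu_j\mu_l$. Without changing the span, we may therefore replace $\mu_l$ by $\mu_j\mu_l$, and $\mu_a\mu_l$ by $\mu_a\mu_j\mu_l$ for $a\ne j,l$. As $t\to-\infty$, the resulting $M$ functions are asymptotic to nonzero multiples of

$$
1,\qquad e^{\xi_at},\qquad e^{(\xi_a+\xi_{a'})t},\qquad e^{2\xi_jt},\qquad te^{\xi_jt},\qquad e^{(\xi_a+2\xi_j)t}\ \ (a\ne j),
$$

where $a,a'\ne l$ and $a<a'$. These orders are distinct, so the functions are independent.

Use the same $t_*$ and $t_0,\ldots,t_M$ for all pairs, and let $F$ be uniform on the union of the balls. This design satisfies (C1), and (S.8) holds almost everywhere with weights bounded away from zero.

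*Step 3: the two models.* Give the first model the even-indexed slopes and the second the odd-indexed slopes. If $M$ is even, add $t_0$ to the second model as a common slope. Each model now has $\lfloor M/2\rfloor+1$ slopes. Add further common slopes near $t_*$ until each has $K$. The two sets differ, and there is at least one common slope whenever $K\ge M/2+1$.

On the ball or balls, use the weights in (S.8), mixed equally with the uniform distribution on the common slopes if there are any. In (ii), use only this uniform distribution off the ball. Every subgroup has positive probability, and the two models give the same $E(T\mid U)$.

It remains to match the full distributions. Let $\mathcal M:\mathbb R^{2^n}\to\mathbb R^M$ map a vector of response-pattern probabilities to the mean of $T$. It is onto, so $\mathcal M^+$ is a right inverse. Let $\mathsf p_*(u)$ be the law of independent responses at slope $t_*$, and give the subgroup with slope $t$ the law

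$$
\mathsf p_*(u)+\mathcal M^+\{v(u;t)-v(u;t_*)\}.
$$

For $t$ near $t_*$, this is a probability vector with entries uniformly bounded away from zero, and it has moments $v(u;t)$. It is affine in $v(u;t)$, so the two mixtures coincide. ∎

### S5. Proof of Theorem 3

*Part (i).* Let $\mathcal P$ be the set of resolving mechanisms, and apply Proposition 1. Under (C3), the limit in Step 1 of Section S3 is almost surely the true $\pi$. The rest of that section is unchanged.

*Limit distribution.* Under (C4), $\Lambda\succeq cI$, so $S$ is bounded. We have $E(S\mid U)=0$ and, for $\pi\in\mathcal P$, $E(\psi S^\top\mid U)=H^0D_\pi$, where $\psi=\psi(\theta^0)$. The matrix $\mathcal I$ is nonsingular by (I2).

Redefine $\Gamma_i$ and $\Omega_i$ as the population cell means of $\psi S^\top$ and $\psi\psi^\top$. This changes them by $O_p(\varepsilon)$ in $\|\cdot\|_N$, so (S.7) still holds. The matrix $A=W\Gamma$ now minimizes

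$$
E|S-A^\top\psi|^2+\tau E|A|^2
$$

among functions $A(U)$ that are constant within cells.

This minimum tends to zero. Indeed, $S=A_*^\top\psi$ with $A_*=(P\Lambda P)^+D_\pi/\det(V^\top V)$. Set $A_*$ to zero where the determinant is small, and approximate the resulting bounded function in $L^2(F)$ by cellwise constant ones. Therefore $S_N=\Gamma^\top W\psi\to S$ in $L^2$, and $B=E(S_NS^\top)+o_p(1)\to\mathcal I$. By (S.7),

$$
\sqrt N(\hat\theta-\theta^0)=\mathcal I^{-1}N^{-1/2}\sum_iS_i+o_p(1).
$$

Along any smooth submodel with score $\dot\ell$ and parameter derivative $\dot\theta$, differentiating $E\{A(U)^\top\psi(\theta)\}=0$ for bounded $A$ gives $E(A^\top\psi\,\dot\ell)=E(A^\top H^0D_\pi)\dot\theta$. Letting $A$ run through the truncations of $A_*$ yields $E(S\dot\ell)=\mathcal I\dot\theta$. Hence $\hat\theta$ is regular, by Le Cam's third lemma.

*Information bound.* Now let $K$ be arbitrary, and assume (C4). We construct submodels whose scores approach $S$. Let $\mathsf p_k(u)$ be the law of $Y$ in subgroup $k$, and let $\mathsf p=\sum_k\pi_k\mathsf p_k$. Define the matrix $\dot{\mathsf p}(u)$ with rows $\mathsf p(y\mid u)S(u,y)^\top$. Then $\mathcal M\dot{\mathsf p}=\Lambda(P\Lambda P)^+D_\pi$, and so $P(\mathcal M\dot{\mathsf p}-D_\pi)=0$.

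Fix $\delta>0$. Where the smallest nonzero singular value of $V$ is at least $\delta$, put

$$
\dot\pi=V^+(\mathcal M\dot{\mathsf p}-D_\pi),\qquad 
R=\dot{\mathsf p}-(\mathsf p_1,\ldots,\mathsf p_K)\dot\pi-\mathcal M^+D_\pi .
$$

Elsewhere, put $\dot\pi=0$ and $R=0$. These matrices are bounded, and $\mathcal MR=0$. The columns of $\dot\pi$ sum to zero, because the first row of $V$ consists of ones and the first rows of $\mathcal M\dot{\mathsf p}$ and $D_\pi$ vanish. For small vectors $t$, define

$$
\pi_t=\pi+\dot\pi t,\qquad 
\mathsf p_{k,t}=\mathsf p_k+\mathcal M^+\{v_k(\theta^0+t)-v_k(\theta^0)\}+Rt .
$$

By (C4), these are probability vectors, and they satisfy (2.1) with parameter $\theta^0+t$. The score of the observed data equals $S$ where the singular value condition holds. Elsewhere it is bounded uniformly in $\delta$. Thus the Fisher information tends to $\mathcal I$ as $\delta\to0$.

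By the convolution theorem, the limit law of any regular estimator in a smooth parametric model is the convolution of a centered normal law, whose covariance is the inverse information, with another law (van der Vaart (1998, Chapters 8 and 25)). Letting $\delta\to0$ proves the efficiency statement in (ii).

If $K\ge M$, Lemma 1 gives $\operatorname{rank}V=M$ almost everywhere, so $P=0$ and $\mathcal I=0$. Varying one coordinate of $t$ then gives submodels with arbitrarily small information for that coordinate. No tight limit law can have normal factors of arbitrarily large variance, which proves (iii). ∎

## References

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* **71**, 1795–1843.

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* **4**, 201–222.

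Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**, 3099–3132.

Auder, B., Gassiat, E. and Loum, M. A. (2021). Least squares moment identification of binary regression mixture models. *Metrika* **84**, 561–593.

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

Bonhomme, S., Jochmans, K. and Robin, J.-M. (2017). Nonparametric estimation of non-exchangeable latent-variable models. *J. Econometrics* **201**, 237–248.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* **83**, 1147–1184.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Rev. Econ. Stud.* **47**, 225–238.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

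Grün, B. and Leisch, F. (2008). Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. *J. Classification* **25**, 225–247.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* **68**, 839–874.

Ito, T. and Sugasawa, S. (2023). Grouped generalized estimating equations for longitudinal data analysis. *Biometrics* **79**, 1868–1879.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* **77**, 135–175.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

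Magnac, T. (2004). Panel binary variables and sufficiency: Generalizing conditional logit. *Econometrica* **72**, 1859–1876.

Nishi, M. and Okui, R. (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.

Reboussin, B. A., Liang, K.-Y. and Reboussin, D. M. (1999). Estimating equations for a latent transition model with multiple discrete indicators. *Biometrics* **55**, 839–845.

Rosen, O., Jiang, W. and Tanner, M. A. (2000). Mixtures of marginal models. *Biometrika* **87**, 391–404.

Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica* **84**, 2215–2264.

Sugasawa, S. and Hui, F. K. C. (2026). Finite mixtures of generalized estimating equations for clustering multivariate correlated outcomes. arXiv:2609.04960.

Tang, X. and Qu, A. (2016). Mixture modeling for longitudinal data. *J. Comput. Graph. Statist.* **25**, 1117–1137.

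Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34**, 1265–1269.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Zhu, X., Tang, X. and Qu, A. (2021). Longitudinal clustering for heterogeneous binary data. *Statistica Sinica* **31**, 603–624.
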